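# Channel-Constrained Gaussian Wasserstein Optimal Transport to Within a Tenth of a Bit

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the transport of one multivariate Gaussian distribution to another through an additive white Gaussian noise channel, under mean squared error and without common randomness. Chen et al. bounded the minimum distortion for commuting covariance matrices and left its value open. We remove the commutativity assumption and improve both of their bounds. Measured by the rate of a noiseless link that gives the same distortion, the new bounds are less than 0.1 bit apart for every dimension, pair of covariance matrices, and power. The gap between the earlier bounds is unbounded. The new bounds coincide on an explicit low-power interval. They also show that, as the power grows, the channel is worth its capacity plus exactly half a bit, uniformly in the dimension and the covariance matrices. The upper bound comes from a scheme whose digital message carries rotations that align the source components. It strictly improves on the superposition scheme of Chen et al. whenever the latter uses its digital part.

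## I. Introduction

Optimal transport asks how close a reconstruction with a prescribed distribution can be to a given source. In generative compression and communication, the two are located at different terminals, and the link between them limits which couplings can be realized.

For a noiseless link of limited rate, this is the output-constrained source coding problem of Saldi, Linder, and Yüksel [2], which is closely related to perception-aware compression [3]. Its Gaussian theory is well developed; see [6], [7] for recent results with limited common randomness.

Noisy links are less well understood. Qu et al. [4] showed that source-channel separation is optimal with unlimited common randomness but can fail without it (see also [5]). They also proved a general hybrid coding bound. Chen et al. [1] considered Gaussian vectors with commuting covariance matrices and solved the rate- and dimension-constrained problems. For a Gaussian channel without common randomness, they placed the minimum distortion between that of a superposition hybrid scheme and the optimum with common randomness. To our knowledge, these are the best explicit bounds available, and they determine the answer only for scalar sources.

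This paper addresses the vector case. Let $S\sim\mathcal N(0,\Sigma)$ and $\hat S\sim\mathcal N(0,\hat\Sigma)$ be $L$-dimensional, where $\Sigma$ and $\hat\Sigma$ are arbitrary positive definite matrices. Nonzero means would only add a constant to the distortion. Take a singular value decomposition
$$\Sigma^{\frac12}\hat\Sigma^{\frac12}=\Theta\Omega\hat\Theta^\top,\qquad \Omega=\mathrm{diag}(\sigma_1,\ldots,\sigma_L),\qquad \sigma_1\ge\cdots\ge\sigma_L>0,$$
and set
$$D_{\max}:=\mathrm{tr}(\Sigma+\hat\Sigma),\qquad D_{\min}:=D_{\max}-2\,\mathrm{tr}(\Omega).$$
Here $D_{\min}$ is the squared Wasserstein-2 distance between the two distributions [12]. In the commuting setting of [1], $\sigma_\ell=(\lambda_\ell\hat\lambda_\ell)^{1/2}$. A scheme observes an i.i.d. sequence $S^n$ and must output an exactly i.i.d. sequence $\hat S^n$. Its distortion is $\frac1n\sum_{t=1}^n\mathbb E[\|S(t)-\hat S(t)\|^2]$.

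We make four contributions.

1. We extend the formulas of [1] to noncommuting covariance matrices.
2. We prove a converse for the channel-constrained problem. It shows that separation loses less than half a bit and that uncoded transmission is optimal among all schemes on an explicit power interval.
3. We construct an *alignment scheme*, which shows that the hybrid scheme of [1] is suboptimal whenever it differs from uncoded transmission.
4. As our main result, we show that the two new bounds are always within 0.1 bit of each other and that their gap vanishes uniformly at high power.

Several ingredients come from earlier work. The first item uses a classical change of coordinates (cf. [12]), and its rate-constrained case with common randomness can also be derived from Gaussian entropic transport [13]. Writing a channel as a cascade to obtain a converse appears in the work of Haddadpour et al. [8] on channel simulation. Our splitting point is the Gaussian midpoint known from Wyner's common information [9], which is used in [7] to construct couplings. The coding argument follows the hybrid architecture of [4], [10] and relies on soft covering [11]. Its new element is the content of the digital message.

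Section II treats the rate and dimension constraints, Section III treats the channel constraint, and Section IV concludes. Proofs are collected in the appendices.

We write $\log$ and $\ln$ for the binary and natural logarithms, $(a)_+:=\max\{a,0\}$, $\log^+a:=(\log a)_+$, and $a\wedge b:=\min\{a,b\}$. The standard Gaussian distribution in any dimension is $\gamma$, the Wasserstein-2 distance is $W_2$, and relative entropy is $\mathrm{KL}$. Rates are in bits, except in the appendices, where information is measured in nats.

## II. Rate- and Dimension-Constrained Optimal Transport

We use the definitions of [1]. The functions $\underline D_r(R)$ and $\overline D_r(R)$ are the least asymptotic distortions when the encoder sends at most $nR$ bits, with unlimited and with no common randomness, respectively. The function $D_d(\Gamma)$ is the least asymptotic distortion when it sends at most $n\Gamma$ real linear measurements of $S^n$. Private randomness is free.

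The next theorem, proved in Appendix A, reduces every pair of covariance matrices to a commuting pair.

**Theorem 1.** *Under a rate, dimension, or channel constraint, with or without common randomness, the minimum distortion for $(\Sigma,\hat\Sigma)$ equals $D_{\min}$ plus the minimum distortion for $(\Omega,\Omega)$. In particular,*
$$\underline D_r(R)=D_{\max}-2\sum_{\ell=1}^L\sigma_\ell\sqrt{1-2^{-2R_\ell}},\qquad R_\ell:=\frac12\log\frac{1+\sqrt{1+\alpha\sigma_\ell^2}}{2},$$
$$\overline D_r(R)=D_{\max}-2\sum_{\ell=1}^L(\sigma_\ell-\beta)_+,\tag{1}$$
$$D_d(\Gamma)=D_{\max}-2\sum_{\ell=1}^L\big((\Gamma-\ell+1)_+\wedge1\big)\sigma_\ell,$$
*where $\alpha\ge0$ and $\beta\in(0,\sigma_1]$ are determined by $\sum_\ell R_\ell=R$ and $\frac12\sum_\ell\log^+(\sigma_\ell/\beta)=R$.*

The function $\overline D_r$ is a decreasing bijection from $[0,\infty)$ onto $(D_{\min},D_{\max}]$. We call $\overline D_r^{-1}(D)$ the *equivalent rate* of a distortion level $D$.

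## III. Channel-Constrained Optimal Transport

The channel is $Y^n=X^n+N^n$, where the noise is i.i.d. $\mathcal N(0,1)$ and independent of $(S^n,X^n)$.

**Definition 1.** A distortion level $D$ is achievable at power $P$ without common randomness if, for all sufficiently large $n$, there are an encoder $p_{X^n|S^n}$ and a decoder $p_{\hat S^n|Y^n}$ such that $\mathbb E[\|X^n\|^2]\le nP$, the sequence $\hat S^n$ is i.i.d. $\mathcal N(0,\hat\Sigma)$, and the distortion is at most $D$. The infimum of such $D$ is $\overline D_c(P)$.

Throughout, $P>0$ and
$$C:=\frac12\log(1+P),\qquad \rho:=\sqrt{\frac{P}{1+P}}.$$
Separation achieves $\overline D_r(C)$, and uncoded transmission achieves $D_c^{(u)}(P):=D_{\max}-2\sigma_1\rho$. The hybrid scheme of [1] sends the first component uncoded and the others digitally. Its optimized distortion can be written as
$$D_c^{(h)}(P)=D_{\max}-2\max\Big\{\sigma_1s+\sum_{\ell=2}^L\sigma_\ell(1-d_\ell)\Big\},\tag{2}$$
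where the maximum is over $s\in[0,1)$ and $d_\ell\in(0,1]$ with $(1-s^2)\prod_{\ell\ge2}d_\ell=1/(1+P)$. The bounds of [1], extended by Theorem 1, are
$$\underline D_r(C)\le\overline D_c(P)\le D_c^{(h)}(P).\tag{3}$$

### A. A Converse

Our lower bound is proved in Appendix B.

**Theorem 2.** *We have $\overline D_c(P)\ge\overline D_r(R^*(P))$, where*
$$R^*(P):=\frac12\log\frac1{1-\rho}=C+\frac12\log(1+\rho).$$

To interpret this, let the noise be added in two stages. The source and the reconstruction are conditionally independent given the intermediate signal, just as they are given the message on a noiseless link. For a suitable split, this signal carries at most $R^*(P)$ bits per symbol about either of them. Since $R^*(P)<C+\frac12$, no scheme gains as much as half a bit over separation.

### B. The Alignment Scheme

For a water level $\omega\in(0,\sigma_1)$, define
$$x_\ell:=\max\Big\{\frac{\sigma_\ell}{\omega},1\Big\},\qquad p:=\frac12\sum_{\ell=1}^L(x_\ell-1),\qquad r:=\sqrt{\frac p{1+p}}.\tag{4}$$
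Our upper bound is proved in Appendix C.

**Theorem 3.** *There is a unique $\omega\in(0,\sigma_1)$ such that*
$$\frac{1+p}{1+2p}\prod_{\ell=1}^Lx_\ell=1+P.\tag{5}$$
*For this $\omega$,*
$$\overline D_c(P)\le D_c^{(a)}(P):=D_{\max}-2\omega(1+2p)r.$$

The scheme works as follows. Let $Z_1^k,\ldots,Z_L^k$ be length-$k$ blocks of the whitened source components. The encoder selects from a codebook orthogonal matrices $O_1,\ldots,O_L$ under which these blocks look like noisy copies of a single Gaussian vector $A$:
$$Z_\ell^k\approx\sqrt{1-1/x_\ell}\;O_\ell A+\sqrt{1/x_\ell}\;E_\ell,\tag{6}$$
where $A,E_1,\ldots,E_L$ are independent standard Gaussian vectors. It sends the codebook index digitally with power $P-p$. It then undoes the rotations and sends a weighted sum of the blocks uncoded with power $p$. In this way one analog signal serves every component above the water level.

The benefit is easiest to see when $L=2$ and $\sigma_1=\sigma_2$. A digital rate $R$ spent on alignment multiplies the analog correlation by $1+\sqrt{1-2^{-2R}}$. This gain is of order $\sqrt R$ for small $R$, whereas quantizing the second component gives a gain of order $R$.

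### C. Comparison of the Bounds

Let $R_c(P)$ and $R^{(a)}(P)$ be the equivalent rates of $\overline D_c(P)$ and $D_c^{(a)}(P)$. The following is our main result. It is proved in Appendix D.

**Theorem 4.** *For all $L$, $\Sigma$, $\hat\Sigma$, and $P$,*
$$R^*(P)-\Delta\le R^{(a)}(P)\le R_c(P)\le R^*(P),$$
*where*
$$\Delta:=0.099\wedge\frac{\log e}{2+2L\big((1+P)^{1/L}-1\big)}.$$
*Moreover, $D_c^{(a)}(P)-D_{\min}\le1.08\,(\overline D_c(P)-D_{\min})$.*

Since $L((1+P)^{1/L}-1)\ge\ln(1+P)$, Theorem 4 gives
$$\lim_{P\to\infty}\ \sup_{L,\Sigma,\hat\Sigma}\Big|R_c(P)-C-\frac12\Big|=0.\tag{7}$$
For fixed covariance matrices, substitution in (1) gives the exact high-power asymptotics:
$$\overline D_c(P)-D_{\min}=\big(1+O(P^{-1/L})\big)\,2L\left(\frac{\sqrt{\det\Sigma\det\hat\Sigma}}{2(1+P)}\right)^{1/L}.$$

Neither bound in (3) has property (7). The equivalent rate of $\underline D_r(C)$ is $C+\frac L2+o(1)$ as $P\to\infty$, so the gap in (3) is unbounded in $L$. For the hybrid scheme, take $\Omega=I$. Since $1-d\le-\ln d$, the maximum in (2) is at most
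$$\ln(1+P)+\max_{s}\{s+\ln(1-s^2)\}<\ln(1+P)+0.226.$$
The sum in (1) tends to $2R\ln2$ as $L\to\infty$. In this limit the hybrid scheme therefore gains less than 0.164 bit over separation at every power.

We next locate the power at which uncoded transmission stops being optimal. The proof is in Appendix E.

**Theorem 5.** *Let $L\ge2$ and*
$$P_-:=\frac{(\sigma_1-\sigma_2)^2}{\sigma_2(2\sigma_1-\sigma_2)},\qquad P_+:=\frac{\sigma_1-\sigma_2}{2\sigma_2}.$$
*If $P\le P_-$, then $\overline D_c(P)=D_c^{(a)}(P)=D_c^{(u)}(P)$. If $P>P_+$, then*
$$D_c^{(a)}(P)<D_c^{(h)}(P)\le D_c^{(u)}(P).$$

The two thresholds satisfy $0\le P_+-P_-=\frac{\sigma_1-\sigma_2}{2(2\sigma_1-\sigma_2)}<\frac14$. By [1, Theorem 6], the hybrid scheme coincides with uncoded transmission up to $P^*=\frac12\big(\sqrt{1+\sigma_1^2/\sigma_2^2}-1\big)$, and $P^*>P_+$. Hence $P^*$ is never the true threshold, and the hybrid scheme is suboptimal whenever its digital part is active. In the running example of [1], $(P_-,P_+,P^*)\approx(0.094,0.207,0.366)$.

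Table I compares the four bounds in a case where $\omega=\frac12$ and $p=1$.

| Lower bound of [1] | Theorem 2 | Theorem 3 | Upper bound of [1] |
|:-:|:-:|:-:|:-:|
| 1.51 | 1.83 | 1.88 | 1.97 |

*Table I. Bounds on $\overline D_c(5/3)$ for $L=2$ and $\Sigma=\hat\Sigma=I$.*

Finally, we show that no other combination of a decoded digital message with linear Gaussian processing does better than alignment.

**Definition 2.** A *conditionally Gaussian hybrid design* of length $k$ is a joint distribution of an arbitrary auxiliary variable $U$, vectors $Z^k,\hat Z^k\in\mathbb R^{kL}$, and $X^k,Y^k\in\mathbb R^k$ with the following properties.

1. The noise $Y^k-X^k$ has law $\gamma$ and is independent of $(U,Z^k,X^k)$, and $\hat Z^k$ is generated from $(U,Y^k)$.
2. Given $U$, the remaining variables are jointly Gaussian.
3. Every coordinate of $Z^k$ and $\hat Z^k$ has second moment one, and $\mathbb E[\|X^k\|^2]\le kP$.
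4. Both $\mathbb E[\mathrm{KL}(p_{Z^k|U}\|\gamma)]$ and $\mathbb E[\mathrm{KL}(p_{\hat Z^k|U}\|\gamma)]$ are at most $I(U;Y^k)$.

Its distortion is $D_{\max}-\frac2k\sum_{t=1}^k\mathbb E[Z(t)^\top\Omega\hat Z(t)]$.

When $Z^k$ and $\hat Z^k$ have law $\gamma$, property 4 is the hybrid coding condition of [4, Theorem 2]. The following theorem is proved in Appendix F.

**Theorem 6.** *The minimum distortion over conditionally Gaussian hybrid designs of all lengths is $D_c^{(a)}(P)$.*

## IV. Conclusion

For arbitrary positive definite covariance matrices, we have determined $\overline D_c(P)$ to within 0.1 bit at all powers, exactly for $P\le P_-$, and asymptotically as $P\to\infty$. We have not determined its exact value when $L\ge2$ and $P>P_-$. By Theorem 6, any improvement on the alignment scheme would have to go beyond conditionally Gaussian hybrid designs.

## Appendix A: Proof of Theorem 1

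Set $Z:=\Theta^\top\Sigma^{-1/2}S$ and $\hat Z:=\hat\Theta^\top\hat\Sigma^{-1/2}\hat S$. Both have law $\gamma$, and $S^\top\hat S=Z^\top\Omega\hat Z$. Every scheme therefore has distortion $D_{\max}-2c$, where
$$c:=\frac1n\sum_{t=1}^n\mathbb E[Z(t)^\top\Omega\hat Z(t)]$$
will be called its *correlation*. The two changes of variables are linear and invertible, and each is performed at a single terminal. They preserve every constraint, so the achievable correlations depend only on $\Omega$. For the pair $(\Omega,\Omega)$, correlation $c$ corresponds to distortion $2\,\mathrm{tr}(\Omega)-2c$. This proves the first claim. The formulas follow from [1, Theorems 1, 2, and 4] with $\lambda_\ell=\hat\lambda_\ell=\sigma_\ell$. ∎

The remaining appendices work with $Z$ and $\hat Z$. We write (1) as $\overline D_r(R)=D_{\max}-2G(2R\ln2)$, where, by reverse waterfilling,
$$G(\tau)=\max\Big\{\sum_{\ell=1}^L\sigma_\ell(1-d_\ell):\ d_\ell\in(0,1],\ \sum_{\ell=1}^L\ln\frac1{d_\ell}\le\tau\Big\}.\tag{8}$$
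The derivative $G'(\tau)$ is the corresponding water level $\beta$. Thus $G$ is strictly increasing and concave.

## Appendix B: Proof of Theorem 2

Consider any scheme of length $n$, and let $\nu:=\rho/(1+\rho)$. Realize the noise as $N^n=N_1^n+N_2^n$. The two terms are i.i.d. Gaussian with variances $\nu$ and $1-\nu$, independent of each other and of $(Z^n,X^n)$. With $W^n:=X^n+N_1^n$, we have the Markov chain
$$Z^n\leftrightarrow X^n\leftrightarrow W^n\leftrightarrow Y^n\leftrightarrow\hat Z^n.$$
Put $\tau^*:=-\ln(1-\rho)$. Data processing, the Gaussian maximum entropy bound, and $P=\rho^2/(1-\rho^2)$ give
$$I(Z^n;W^n)\le h(W^n)-h(N_1^n)\le\frac n2\ln\frac{P+\nu}{\nu}=\frac n2\tau^*,$$
$$I(\hat Z^n;W^n)\le h(Y^n)-h(N_2^n)\le\frac n2\ln\frac{1+P}{1-\nu}=\frac n2\tau^*.$$

Let $U^n:=\mathbb E[Z^n|W^n]$ and $d_\ell:=\frac1n\mathbb E[\|Z_\ell^n-U_\ell^n\|^2]$. Since $h(Z^n|W^n)\le\frac n2\sum_\ell\ln(2\pi ed_\ell)$, we have $\sum_\ell\ln(1/d_\ell)\le\tau^*$. By (8),
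$$\frac1n\sum_{\ell=1}^L\sigma_\ell\,\mathbb E[\|U_\ell^n\|^2]=\sum_{\ell=1}^L\sigma_\ell(1-d_\ell)\le G(\tau^*).$$
Because $\hat Z^n$ also has law $\gamma$, the same bound holds for $\hat U^n:=\mathbb E[\hat Z^n|W^n]$. Conditional independence given $W^n$ now yields
$$c=\frac1n\sum_{\ell=1}^L\sigma_\ell\,\mathbb E[\langle U_\ell^n,\hat U_\ell^n\rangle]\le\frac1{2n}\sum_{\ell=1}^L\sigma_\ell\,\mathbb E\big[\|U_\ell^n\|^2+\|\hat U_\ell^n\|^2\big]\le G(\tau^*).$$
This is the claimed bound. ∎

## Appendix C: Proof of Theorem 3

*The water level.* The logarithm of the left side of (5) has partial derivative
$$\frac1{x_\ell}-\frac1{1+2p}+\frac1{2(1+p)}>0$$
with respect to $x_\ell$, because $x_\ell\le1+2p$. Also $\prod_\ell x_\ell\ge1+2p$, so the left side of (5) is at least $1+p$. It therefore increases continuously and strictly from $1$ to $\infty$ as $\omega$ decreases from $\sigma_1$ to $0$.

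It follows that $\omega$ exists and is unique, that $0<p\le P$, and that $D_c^{(a)}$ is continuous. By this continuity, it suffices to prove $\overline D_c(P')\le D_c^{(a)}(P)$ whenever $P'>P$.

*One block.* Fix $k$, and view $\mathbb R^{kL}$ as $L$ blocks of length $k$. Let $O=(O_1,\ldots,O_L)$ consist of independent Haar-distributed $k\times k$ orthogonal matrices. Put $v_\ell:=\sqrt{(x_\ell-1)/(2p)}$, and let $V_O$ be the $kL\times k$ matrix with blocks $v_\ell O_\ell$. Then $V_O^\top V_O=I$. Define
$$B:=\mathrm{diag}(x_1^{-1/2},\ldots,x_L^{-1/2})\otimes I_k,$$
$$f_O(\xi,\eta):=B\Big(\sqrt{1+2p}\,V_O\xi+(I-V_OV_O^\top)\eta\Big).$$
For standard Gaussian $\xi\in\mathbb R^k$ and $\eta\in\mathbb R^{kL}$, independent of each other and of $O$, the conditional law of $f_O(\xi,\eta)$ is
$$q_O:=\mathcal N\big(0,\,B(I+2pV_OV_O^\top)B\big).$$
This is also the conditional law of the right side of (6). Let $q:=\mathbb E[q_O]$. We need three facts.

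(a) The covariance matrix of $q_O$ has trace $kL$ and determinant $((1+2p)/\prod_\ell x_\ell)^k$. By (5),
$$I(O;f_O(\xi,\eta))\le\mathbb E[\mathrm{KL}(q_O\|\gamma)]=kR_0,\qquad R_0:=\frac12\ln\frac{1+P}{1+p}.$$

(b) We have $W_2^2(q,\gamma)\le2L$. To see this, replace $O_\ell A$ in (6) by $\|A_\ell\|\,O_\ell A/\|A\|$, where $A_1,\ldots,A_L$ are fresh independent copies of $A$. The directions $O_\ell A/\|A\|$ are independent and uniform, so the modified vector has law $\gamma$. The mean squared change is at most $2L\,\mathrm{Var}(\|A\|)$, and $\mathrm{Var}(\|A\|)\le1$ by the Gaussian Poincaré inequality.

(c) Let $\hat\xi:=(\sqrt p\,\xi+N^k)/\sqrt{1+p}$, where $N^k$ and $\hat\eta$ are fresh independent standard Gaussian vectors. Then $f_O(\hat\xi,\hat\eta)$ also has conditional law $q_O$, and $\mathbb E[\xi\hat\xi^\top]=rI$. Since $\sigma_\ell/x_\ell=\omega$ whenever $v_\ell\ne0$,
$$\mathbb E\big[f_O(\xi,\eta)^\top(\Omega\otimes I_k)f_O(\hat\xi,\hat\eta)\,\big|\,O\big]=k(1+2p)r\sum_{\ell=1}^L\frac{\sigma_\ell v_\ell^2}{x_\ell}=k\omega(1+2p)r.$$

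*The codebooks.* Let $n=mk$, with $k$ fixed and $m\to\infty$. Choose $R$ with $R_0<R<\frac12\ln\frac{1+P'}{1+p}$, and let $M:=\lceil e^{nR}\rceil$.

We use the soft covering bound [11, Section VII], which holds for general alphabets. If $M$ codewords are drawn independently from an input distribution, then the expected total variation distance between the output law of a uniformly chosen codeword and the true output law is at most
$$\Pr\{\imath>\lambda\}+\tfrac12\sqrt{e^\lambda/M}$$
for every $\lambda$, where $\imath$ is the input-output information density. Apply this to $m$ uses of the kernel $O\mapsto q_O$, with $\lambda=n(R_0+R)/2$. By (a) and the law of large numbers, there are codewords $(O(j,1),\ldots,O(j,m))$, $1\le j\le M$, such that
$$\bar q:=\frac1M\sum_{j=1}^M\bigotimes_{i=1}^mq_{O(j,i)}$$
is at total variation distance $o(1)$ from $q^{\otimes m}$.

The rate $R$ is below the capacity of a Gaussian channel with power $P'-p$ and noise variance $1+p$. Fix a code $u(1),\ldots,u(M)\in\mathbb R^n$ for that channel with $\|u(j)\|^2\le n(P'-p)$ and average error probability $o(1)$. Both codebooks are now deterministic.

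*An auxiliary system.* Let $J$ be uniform on $\{1,\ldots,M\}$. For $1\le i\le m$, let $\xi_i,\eta_i,\hat\eta_i$ be standard Gaussian vectors, with all these variables independent. Define
$$F_i:=f_{O(J,i)}(\xi_i,\eta_i),\qquad X^n:=u(J)+\sqrt p\,(\xi_1,\ldots,\xi_m).$$
Then $\mathbb E[\|X^n\|^2]\le nP'$. The vector $Y^n-u(J)$ is i.i.d. $\mathcal N(0,1+p)$ and independent of $J$. The channel decoder therefore returns $\hat J$ with $\Pr\{\hat J\ne J\}=o(1)$. Writing $Y_i$ and $u_i(j)$ for the $i$th length-$k$ segments, set
$$\hat F_i:=f_{O(\hat J,i)}\Big(\frac{Y_i-u_i(\hat J)}{\sqrt{1+p}},\hat\eta_i\Big).$$
Define $F_i^\circ$ in the same way with $J$ in place of $\hat J$. The concatenated vectors $F$ and $F^\circ$ both have law $\bar q$, and $\mathbb E[\|F\|^2]=nL$. By (c), their correlation is $\omega(1+2p)r$.

The linear maps $f_O$ have uniformly bounded norm, and the codewords $u(j)$ have norm $O(\sqrt n)$. Hence the norms of $F$, $F^\circ$, $\hat F$, and a sample from $q^{\otimes m}$ all have fourth moment $O(n^2)$. Applying the Cauchy–Schwarz inequality on the event $\{\hat J\ne J\}$, and on the disagreement event of a maximal coupling, gives
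$$\mathbb E[\|\hat F-F^\circ\|^2]=o(n),\qquad W_2^2(\bar q,q^{\otimes m})=o(n).$$
By (b) and the triangle inequality, the laws of $F$ and $\hat F$ are both within $W_2$-distance $\sqrt{2Lm}+o(\sqrt n)$ of $\gamma$.

*The actual scheme.* Given $Z^n$, the encoder samples $F$ according to an optimal coupling of $\gamma$ and $\bar q$. It then samples $(J,\xi_1,\ldots,\xi_m)$ from their conditional law given $F$ in the auxiliary system, and transmits $X^n$. The decoder computes $\hat F$ and samples $\hat Z^n$ according to an optimal coupling of the law of $\hat F$ and $\gamma$.

Only private randomness is used. The variables shared with the auxiliary system keep their joint law, so the power constraint holds and $\hat Z^n$ has law exactly $\gamma$. By the Cauchy–Schwarz inequality, replacing $(F,F^\circ)$ with $(Z^n,\hat Z^n)$ changes the correlation by at most
$$\frac{2\sigma_1\sqrt{nL}}{n}\big(\sqrt{2Lm}+o(\sqrt n)\big)=2\sigma_1L\sqrt{2/k}+o(1).$$
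For blocklengths not divisible by $k$, send zero in the leftover positions and generate their reconstructions independently. Letting $m\to\infty$ and then $k\to\infty$ completes the proof. ∎

## Appendix D: Proof of Theorem 4

Theorems 2 and 3 give $R^{(a)}(P)\le R_c(P)\le R^*(P)$. Let $\tau^{(a)}:=2R^{(a)}(P)\ln2$, so that $G(\tau^{(a)})=\omega(1+2p)r$. We will use the identities
$$2p=\frac{2r^2}{1-r^2},\qquad 1+2p=\frac{1+r^2}{1-r^2},\qquad \tau_0:=\sum_{\ell=1}^L\ln x_\ell=\ln(1+P)+\ln(1+r^2),\tag{9}$$
the last of which is (5).

The water level at $\tau_0$ is $\omega$. Thus $G(\tau_0)=2p\omega$ and $G'(\tau_0)=\omega$, and concavity gives
$$G(\tau^{(a)})=G(\tau_0)+\omega\frac{r(1-r)}{1+r}\ge G\Big(\tau_0+\frac{r(1-r)}{1+r}\Big).$$
Therefore $\tau^{(a)}\ge\tau_0$ and
$$\tau^*-\tau^{(a)}\le\ln(1+\rho)-g(r),\qquad g(r):=\ln(1+r^2)+\frac{r(1-r)}{1+r}.\tag{10}$$
Differentiation shows that, on $[0,1]$,
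$$g'(r)=\frac1{1+r}+\frac{r(1-r)(r^2+2r-1)}{(1+r)^2(1+r^2)}\le\frac1{1+r}+\frac{r(1-r)}{(1+r)^2}\le1.\tag{11}$$

*The vanishing bound.* Since $g(1)=\ln2$, (9)–(11) imply
$$\tau^*-\tau^{(a)}\le1-r\le\frac1{1+2p}.$$
As $\prod_\ell x_\ell\ge1+P$, the arithmetic-geometric mean inequality gives $2p\ge L((1+P)^{1/L}-1)$. Dividing by $2\ln2$ yields the second term in $\Delta$.

*The constant bound.* Let $a:=\sqrt7/2$, and suppose first that $r<1/a$. Put $y:=r^2<4/7$. From $\tau_0\le2p$ and (9),
$$1-\rho^2=\frac1{1+P}\ge(1+y)e^{-2y/(1-y)}.$$
Moreover,
$$\ln(1+y)-\frac{2y}{1-y}-\ln\Big(1-\frac74y\Big)=\sum_{j\ge1}\Big(\frac{(7/4)^j-(-1)^j}{j}-2\Big)y^j.$$
The first two terms sum to $\frac34y-\frac{31}{32}y^2\ge0$. The third coefficient is $\frac{23}{192}$. All later coefficients are positive, because $((7/4)^j-1)/j$ is increasing and exceeds $2$ at $j=4$. Hence $1-\rho^2\ge1-\frac74y$, that is, $\rho\le ar$.

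The function $\ln(1+ar)-g(r)$ is increasing on $[0,1]$. Indeed, by (11) its derivative is at least
$$\frac{a-1}{(1+r)(1+ar)}-\frac1{4(1+r)^2},$$
which is positive because $\frac{1+ar}{1+r}\le\frac{1+a}2<4(a-1)$. So the right side of (10) is at most $\ln2-g(1/a)$ when $r<1/a$.

The same bound holds when $r\ge1/a$, since $\rho<1$ and $g$ is increasing on $[1/a,1]$ by (11). In all cases,
$$\tau^*-\tau^{(a)}\le\ln2-g(2/\sqrt7)<\ln\frac{14}{11}-0.105<0.137.$$
Finally, $0.137/(2\ln2)<0.099$.

*The distortion ratio.* Let $H(\tau):=\mathrm{tr}(\Omega)-G(\tau)=\sum_\ell(\sigma_\ell\wedge\beta)$, so that $H'(\tau)=-\beta$. By Theorem 2, it suffices to show that $H(\tau^{(a)})/H(\tau^*)\le1.08$.

If $L\ge2$ and $\omega<\sigma_2$, then $H\ge2\beta$ on $[\tau_0,\infty)$. The ratio is then at most $e^{0.137/2}<1.08$.

Otherwise $\prod_\ell x_\ell=1+2p$, so $p=P$ and $r=\rho$. By (10) and the identity in (11),
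$$\tau^*-\tau^{(a)}\le\int_0^1u(1-2u)_+\,du=\frac1{24}.$$
Since $H\ge\beta$, the ratio is at most $e^{1/24}<1.08$. ∎

## Appendix E: Proof of Theorem 5

If $\omega\ge\sigma_2$, then $1+2p=\sigma_1/\omega$ and $p=P$, so $D_c^{(a)}(P)=D_c^{(u)}(P)$. By the monotonicity established in Appendix C, this case occurs exactly when $P\le P_+$.

The condition $P\le P_-$ is equivalent to $\sigma_1(1-\rho)\ge\sigma_2$. Under it, the water level at $\tau^*$ is $\sigma_1(1-\rho)$, and $G(\tau^*)=\sigma_1\rho$. Theorem 2 then matches uncoded transmission, which proves the first claim.

For the second claim, put
$$\theta:=\frac{2r}{1+r^2}\in(0,1),\qquad \psi(y):=y-1-\ln y\ge0.$$
For all $y>0$ and $s\in[0,1)$,
$$\theta sy\le\psi(y)-\ln(1-\theta s)\le\psi(y)-\ln(1-s^2)+\ln(1+r^2).\tag{12}$$
The first inequality is $\psi(y(1-\theta s))\ge0$. The second follows from $(1+r^2)(1-\theta s)=1-s^2+(r-s)^2$. In addition, (9) gives
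$$\sum_{\ell=1}^L\psi(x_\ell)+\ln(1+P)+\ln(1+r^2)=2p=\theta(1+2p)r.\tag{13}$$

Let $(s,d_2,\ldots,d_L)$ attain the maximum $c_h$ in (2). For $\ell\ge2$,
$$\frac\theta\omega\sigma_\ell(1-d_\ell)\le x_\ell(1-d_\ell)\le\psi(x_\ell)-\ln d_\ell,\tag{14}$$
where the second inequality is $\psi(x_\ell d_\ell)\ge0$. Equality throughout requires both $d_\ell=1$ and $x_\ell d_\ell=1$. If $P>P_+$, then $x_2>1$, so the bound is strict for $\ell=2$.

Add (14) over $\ell\ge2$ to (12) with $y=x_1=\sigma_1/\omega$. The constraint in (2) and the identity (13) give
$$\frac\theta\omega c_h<\theta(1+2p)r.$$
This is the inequality $D_c^{(a)}(P)<D_c^{(h)}(P)$. Taking $s=\rho$ in (2) shows that $D_c^{(h)}(P)\le D_c^{(u)}(P)$. ∎

## Appendix F: Proof of Theorem 6

Fix a design of length $k$. With $B$ as in Appendix C, set $Z':=B^{-1}Z^k$ and $\hat Z':=B^{-1}\hat Z^k$. The second-moment constraints imply
$$\mathbb E[\mathrm{KL}(p_{Z'|U}\|\gamma)]=\mathbb E[\mathrm{KL}(p_{Z^k|U}\|\gamma)]+\frac k2\sum_{\ell=1}^L\psi(x_\ell),\tag{15}$$
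and likewise for $\hat Z'$. The correlation of the design is $c=\frac\omega k\mathbb E[Z'^\top Q\hat Z']$, where
$$Q:=\mathrm{diag}\Big(\frac{\sigma_1}{\omega x_1},\ldots,\frac{\sigma_L}{\omega x_L}\Big)\otimes I_k$$
has operator norm at most one.

Condition on $U=u$. Let $Z'$ and $\hat Z'$ have conditional means $\mu,\hat\mu$ and covariance matrices $K,\hat K$. These matrices are nonsingular for almost every $u$, because the divergences are finite. The conditional law is Gaussian and $Z'\leftrightarrow Y^k\leftrightarrow\hat Z'$, so the cross-covariance has rank at most $k$. A singular value decomposition writes it as
$$K^{\frac12}\Big(\sum_{i=1}^ks_ia_i\hat a_i^\top\Big)\hat K^{\frac12},$$
with orthonormal families $(a_i)$ and $(\hat a_i)$ and canonical correlations $s_i\ge0$. By data processing,
$$-\sum_{i=1}^k\ln(1-s_i^2)=2I(Z';\hat Z'|U=u)\le2I(X^k;Y^k|U=u).$$

Let $y_i:=a_i^\top Ka_i$ and $\hat y_i:=\hat a_i^\top\hat K\hat a_i$. Hadamard's inequality, in an orthonormal basis extending $(a_i)$, gives
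$$2\,\mathrm{KL}(p_{Z'|U=u}\|\gamma)\ge\|\mu\|^2+\sum_{i=1}^k\psi(y_i),$$
and similarly for $\hat Z'$. Using $\theta<1$ and then (12),
$$\begin{aligned}\theta\,\mathbb E[Z'^\top Q\hat Z'|U=u]&\le\frac{\|\mu\|^2+\|\hat\mu\|^2}2+\sum_{i=1}^k\theta s_i\frac{y_i+\hat y_i}2\\&\le\mathrm{KL}(p_{Z'|U=u}\|\gamma)+\mathrm{KL}(p_{\hat Z'|U=u}\|\gamma)\\&\quad+2I(X^k;Y^k|U=u)+k\ln(1+r^2).\end{aligned}$$
Now average over $u$, apply (15) and property 4, and use
$$I(U;Y^k)+I(X^k;Y^k|U)=I(X^k;Y^k)\le\frac k2\ln(1+P).$$
This bounds $\theta c/\omega$ by the left side of (13). Hence $c\le\omega(1+2p)r$.

For equality, use the notation of Appendix C. Take $U=(O,X_d^k)$, where $X_d^k\sim\mathcal N(0,(P-p)I)$ is independent of the other variables, and set
$$Z^k=f_O(\xi,\eta),\qquad X^k=X_d^k+\sqrt p\,\xi,\qquad \hat Z^k=f_O\Big(\frac{Y^k-X_d^k}{\sqrt{1+p}},\hat\eta\Big).$$
Properties 1–3 hold by construction. By facts (a) and (c), both divergences equal $kR_0=I(U;Y^k)$, and the correlation is $\omega(1+2p)r$. ∎
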